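# Instrument-Armed Bandits without Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallus (2017) proved that compliers' regret in the instrument-armed bandit (IAB) problem is $O(\log T)$ if treatment effects are homogeneous, the compliance matrix is invertible, and exploration is tuned to the instance. We remove all three requirements. Without the first two, the data may never reveal the compliers' best treatment, and the regret acquires a linear term $vT$, where $v$ is the value of a game against the populations that fit the observed moments. We give an algorithm whose expected regret is at most $vT+O(\log T)$ unless the observed moments lie in a lower-dimensional set. At every instance it is at most $vT+O(\omega(T)\log T)$, where $\omega$ diverges as slowly as desired. Under Kallus's assumptions $v=0$. When rewards take finitely many values, the result needs no structural assumption on the population, and no algorithm improves on $vT$ even if told the law of the observations. Neither the logarithm nor the factor $\omega$ can be removed.

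# 1 Introduction

In an adaptive trial on human subjects, the experimenter recommends a treatment and the subject decides what to take. Kallus [12] modeled this as a bandit whose arms are instruments, and proposed measuring regret on the subjects who follow every recommendation. His main results (Thms. 7 and 8 of [12]) bound this regret by $O(\log T)$.

Those results require every compliance type to have the same mean treatment effects. This is a strong condition, since subjects often refuse a treatment because they expect it to suit them poorly. When it fails, one must learn a randomized assignment that hedges among several explanations of the data. The right mixture varies continuously with quantities that may be visible only through a bad arm. The usual accounting, with $n$ exploratory pulls and an error of $n^{-1/2}$ in each remaining round, then suggests a learning cost of $T^{2/3}$.

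We show that the learning cost remains logarithmic. Expected regret is linear in the mixture played, so only the *bias* of the estimated mixture matters. The optimal mixture is piecewise analytic in the observed moments, and this lets us make the bias exponentially small in the number of exploratory pulls. We first characterize the linear term, then give the algorithm and its regret bound, and finally show in what sense the bound is tight.

# 2 The Instrument-Armed Bandit Problem

We use the notation of [12]. A unit has a compliance type $\chi\in[m]^m$ and potential rewards $Y(1),\dots,Y(m)$. A *population* is a distribution of units. In round $t$ a fresh unit is drawn, and the experimenter pulls $Z_t$ and observes $X_t=\chi_t(Z_t)$ and $Y_t=Y_t(X_t)$. Write $Q_z$ for the law of $(X_t,Y_t)$ under arm $z$, and call $Q=(Q_z)_z$ the *observed law*. Put

$$p_\kappa=\mathbb P(\chi=\kappa),\qquad \mu_{x|\kappa}=\mathbb E[Y(x)\mid\chi=\kappa],\qquad \mu_x=\mathbb EY(x),$$

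$$P_{zx}=\mathbb P(\chi(z)=x),\qquad \tilde\mu_z=\mathbb EY(\chi(z)).$$

Compliers have the identity type $\iota$. With $x^*_\iota$ maximizing $\mu_{x|\iota}$, their regret is $\mathrm{CRegret}(T)=\sum_{t\le T}\mathbb I[\chi_t=\iota](Y_t(x^*_\iota)-Y_t)$. If $N_z(T)$ counts the pulls of $z$, then

$$R(T):=\mathbb E\,\mathrm{CRegret}(T)=\sum_z g_z\,\mathbb EN_z(T),\qquad g_z=p_\iota\big(\max_x\mu_{x|\iota}-\mu_{z|\iota}\big).\tag{1}$$

We keep two assumptions from [12]. The first costs nothing, as the regret is zero without it.

**Assumption 1** (Compliers exist). $p_\iota>0$.

**Assumption 2** (Subgaussian rewards). For a known $\psi>0$, $\mathbb Ee^{\lambda(Y(x)-\mu_x)}\le e^{\psi\lambda^2}$ for all $x$ and $\lambda$.

Rewards are summarized by *scores*: $f_0(y)=1$, $f_1(y)=y$, and optionally measurable functions $f_2,\dots,f_\ell$ with values in $[0,1]$. The latent and observed moments are

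$$u_{\kappa xi}=\mathbb E\big[\mathbb I[\chi=\kappa]f_i(Y(x))\big],\qquad \theta_{zxi}=\sum_{\kappa:\kappa(z)=x}u_{\kappa xi}.$$

We write $\theta=Au\in\mathbb R^d$, where $d=m^2(\ell+1)$. The coordinate $\theta_{zxi}$ is the mean of $\mathbb I[X=x]f_i(Y)$ under $Q_z$. The gaps are $g_z(u)=\max_xu_{\iota x1}-u_{\iota z1}$.

A *model* is a semialgebraic set $\mathcal U$ known to contain $u$. (A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities.) Let $\Theta=A\mathcal U$. Three models will recur.

- **The finite model.** Rewards lie in a finite set whose indicators are among the scores, and $\mathcal U$ is the polytope of all possible moment vectors. Here $\theta$ determines $Q$.
- **The grid model.** Rewards lie in a bounded interval divided into cells whose indicators are among the scores. The polytope $\mathcal U$ requires $(p_\kappa)$ to be a probability vector and, for each $(\kappa,x)$, the cell masses to be nonnegative with sum $u_{\kappa x0}=p_\kappa$. It also requires $u_{\kappa x1}$ to lie between the values obtained by placing these masses at the left and at the right endpoints.
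- **Bounded heterogeneity, $\mathcal U_h$.** The scores are $1$ and $y$, $p_\iota>0$, and $|(\mu_{x|\kappa}-\mu_{x'|\kappa})-(\mu_{x|\iota}-\mu_{x'|\iota})|\le h$ whenever $p_\kappa>0$. The homogeneity assumption of [12] is $h=0$.

The first two restrict only the range of the rewards.

## 2.1 Background and Related Literature

Bandits with observed noncompliance were studied by Della Penna et al. [5] and Kallus [12]. The closest later work is BRACE [4], which needs no tuning. Its guarantees for finding the best treatment still assume homogeneity and invertibility, and it examines departures from them by simulation. Zhao et al. [19] study pure exploration with constant effects and an invertible first stage. Ngo et al. [17] use incentives to change compliance itself. The general theory of instance-optimal regret [7, 11] concerns problems in which the law of the observations determines the best arm.

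Linear programming over compliance types goes back to Balke and Pearl [1]. Our coefficient $v$ is an instance of Manski's minimax regret under partial identification [14]. Montiel Olea et al. [15] give a recent asymptotic treatment of one-shot problems of this kind. In adversarial partial monitoring, Rustichini [18] introduced a related benchmark, for which the optimal worst-case rate is $T^{2/3}$ [13].

Our debiasing step samples a random term of a Taylor series, a known device in simulation [2]. It is inspired by Bernoulli factories, which are fast for analytic functions [16] and have been used to eliminate estimation error in mechanism design [9]. Deciding membership in a closed set through shrinking neighborhoods is also classical [6]. Our contribution is to combine these tools into a logarithmic bound on the regret in excess of $vT$. We know of no earlier bound of this kind.

# 3 IAB Regret without Homogeneity

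## 3.1 The Linear Term

Let $\Delta_m$ be the probability simplex. For $\theta\in\Theta$ define

$$v(\theta)=\min_{w\in\Delta_m}\ \sup_{u\in\mathcal U:\,Au=\theta}\ w\cdot g(u)\ \in[0,\infty].$$

The minimum is attained by lower semicontinuity. We call a minimizer *minimax at $\theta$*. All proofs appear after Sec. 5.

**Theorem 1.** *Consider either (i) populations with rewards in a finite set whose indicators are among the scores, or (ii) populations with rewards in $[0,1]$, with scores $1$ and $y$. Suppose every element of $\mathcal U$ is the moment vector of such a population. Then for every $\theta\in\Theta$, every algorithm and every $T$, the supremum of $R(T)$ over these populations with $u\in\mathcal U$ and $Au=\theta$ is at least $v(\theta)T$.*

This applies even to an algorithm that is told $\theta$.

**Example 1.** Let $m=3$, let rewards be binary, and let the model allow only the types $\iota$ and $(1,2,1)$. Suppose $p_\iota\le1/2$, $\tilde\mu_2=1/2$, $\mu_{3|\iota}=0$ and $a=\mu_{1|\iota}\in(0,1)$. The data determine $a=(\theta_{111}-\theta_{311})/P_{33}$, but leave $\mu_{2|\iota}$ free in $[0,1]$. The worst-case loss of $w$ is

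$$p_\iota\max\{(1-a)w_1+w_3,\ a(w_2+w_3)\}.$$

Hence $v=p_\iota a(1-a)$, and the only minimax mixture is $(a,1-a,0)$. Learning this mixture requires pulling arm 3, to which it gives no weight.

## 3.2 Regular Instances

Call $\theta\in\Theta$ *regular* if some neighborhood of $\theta$ in $\mathbb R^d$ carries a real-analytic map $w$ into $\Delta_m$, with constant support, such that $w(\theta')$ is minimax at every $\theta'\in\Theta$ in that neighborhood.

**Theorem 2.** *(a) The irregular points lie in a semialgebraic set of dimension less than $\dim\Theta$.*

*(b) If $\mathcal U$ is compact and the same $x$ uniquely maximizes $u_{\iota x1}$ for all $u\in\mathcal U$ with $Au=\theta$, then $\theta$ is regular and $v(\theta)=0$.*

*(c) In the model $\mathcal U_h$, suppose $P$ is invertible and let $\beta=P^{-1}\tilde\mu$. Then $v(\theta)\le h\|P^{-1}\|_\infty$. If the largest coordinate of $\beta$ exceeds all others by more than $h\|P^{-1}\|_\infty$, then $\theta$ is regular and $v(\theta)=0$.*

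The linear term can vanish even under severe heterogeneity.

**Example 2.** Ex. 1 of [12] has compliers of mass $5/8$ with means $(1,-1,0)$, the type $(1,1,2)$ of mass $3/8$ with means $(-4,0,-2)$, and $\mathrm{Unif}[-1,1]$ noise. Treatment 1 is best for compliers. However, both $\tilde\mu=(-7/8,-17/8,0)$ and $\beta=(-7/8,-23/8,69/40)$ favor arm 3. Thus UCB on the instruments and both algorithms analyzed in Thms. 7 and 8 of [12] have linear regret.

Take the grid model on $[-5,2]$ with cells of width $1/10$, and any $u$ with the same observed moments. Then $\chi(1)=1$ always, and the compliers are the intersection of $D_2=\{\chi(2)=2\}$ and $D_3=\{\chi(3)=3\}$, each of mass $5/8$.

On $D_2$, the cells of $Y(2)$ lie in $[-2,0]$. Arm 3 shows that these cells carry mass $3/16$ on $D_3^c$. So the compliers have mass at least $7/16$, which is 70% of each of $D_2$ and $D_3$.

Subtracting arm 2 from arm 1 shows that $Y(1)$ has the cell probabilities of $\mathrm{Unif}[0,2]$ on $D_2$. On $D_3$, $Y(3)$ has those of $\mathrm{Unif}[-1,1]$. Taking the least favorable 70% and allowing for the cell width gives

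$$\mu_{1|\iota}\ge0.6,\qquad \mu_{2|\iota}\le0,\qquad \mu_{3|\iota}\le0.4.$$

By Thm. 2(b), the instance is regular with $v=0$. The algorithm of the next section therefore has logarithmic regret on it.

# 4 An Algorithm for Heterogeneous IAB

For $\gamma\in\{0,1,\dots\}^d$ let $\rho_\gamma=2^{-|\gamma|-d}$, where $|\gamma|=\sum_i\gamma_i$. This is a probability distribution under which $|\gamma|$ has mean $d$. A power series $\Phi(s)=\sum_\gamma a_\gamma s^\gamma$ with $a_\gamma\in\mathbb R^m$ is *admissible* if

$$a_0\in\Delta_m,\qquad\text{and for }\gamma\ne0,\qquad \sum_za_{\gamma,z}=0,\quad |a_{\gamma,z}|\le\rho_\gamma a_{0,z}\ \text{ for all }z.\tag{2}$$

An admissible series *serves* a set $E\subset\mathbb R^d$ at $(c,k)$ if $\Phi(k(\theta'-c)/3)$ is minimax at every $\theta'\in E\cap\Theta$ with $\|\theta'-c\|_\infty\le2/k$.

To handle irregular points we use closed sets $\mathbb R^d=E_0\supset E_1\supset\dots\supset E_{d+1}=\varnothing$. They depend only on the model and are constructed in Lemma 1. Fix any nondecreasing $\omega\ge1$ with $\omega(T)\to\infty$.

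> **Debiased-minimax($\mathcal U,\psi,\omega$)**
>
> In epoch $j=1,2,\dots$, put $L=2^j$ and let $k_j$ be the largest power of two not exceeding $\min\{j,\omega(j)^{1/4}\}$.
>
> 1. *Scale.* For $b=1,2,4,\dots,k_j$, pull each arm $b^2L$ times. Stop once, for every $x$, at least a fraction $2/b$ of these pulls of $x$ gave $X=x$ and $|Y|\le b$. With the last $b$ tried, set $K=5b(1+\sqrt\psi)$. A *$k$-batch* consists of $\lceil16K^2k^2L\rceil$ fresh pulls of each arm and returns the sample moments $\hat\theta$.
> 2. *Locate.* For $k=1,2,4,\dots,k_j$, draw a $k$-batch and round $\hat\theta$ to the nearest $c\in(jk)^{-1}\mathbb Z^d$. Stop once some $\Phi$ serves $\mathbb R^d$ at $(c,k)$. If this never happens, keep the last $(c,k)$ and take the largest $i$ for which $E_i$ comes within sup-distance $2/k$ of $c$. Choose $\Phi$ serving $E_i$ at $(c,k)$, or $\Phi\equiv e_1$ if none does.
> 3. *Debias.* Draw $\gamma\sim\rho$. For each coordinate $i$, draw $\gamma_i$ further $k$-batches and from each compute $k(\hat\theta_i-c_i)/3$, clipped to $[-1,1]$. Let $M$ be the product of these $|\gamma|$ numbers, and set $W_j=a_0+\mathbb I[\gamma\ne0]\,a_\gamma M/\rho_\gamma$.
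> 4. *Play.* For $\lceil e^L\rceil$ rounds, draw arms independently from $W_j$.

By (2), $W_j$ is a probability vector. There are countably many triples $(c,k,i)$, so all choices of $\Phi$ can be fixed in advance. The algorithm is not given the horizon, the gaps, or a bound on the means or on $P^{-1}$.

**Theorem 3.** *Let $\mathcal U$ be any model, and let the population satisfy Asms. 1 and 2 and $u\in\mathcal U$. There is a constant $C$, depending on the population only through $Q$, such that Debiased-minimax has the following properties.*

*(a) If $\theta$ is regular, then for all $T\ge2$,*

$$\mathbb E\,\mathrm{CRegret}(T)\le v(\theta)\,T+C\|g\|_\infty\log T.$$

*(b) Whether or not $\theta$ is regular, for all $T\ge2$,*

$$\mathbb E\,\mathrm{CRegret}(T)\le v(\theta)\,T+C\|g\|_\infty\,\omega(T)\log T.$$

*(c) Almost surely, $\limsup_T\mathrm{CRegret}(T)/T\le v(\theta)$.*

For finitely many reward values, this nearly determines the optimal regret with no structural assumption.

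**Corollary 4.** *In the finite model, let $\bar R_Q(T)$ be the largest value of $R(T)$ among populations with observed law $Q$. Every algorithm has $\bar R_Q(T)\ge v(\theta)T$. Debiased-minimax has $\bar R_Q(T)=v(\theta)T+O(\log T)$ for Lebesgue-almost every $u\in\mathcal U$, and $\bar R_Q(T)=v(\theta)T+O(\omega(T)\log T)$ for every $u$.*

The logarithmic rate of [12] is a special case.

**Corollary 5.** *Suppose Asms. 1 and 2 and homogeneity hold, and $P$ is invertible. If the best treatment is unique, the model $\mathcal U_0$ gives $R(T)=O(\log T)$. If one is given a parameter $\alpha$ satisfying the hypothesis of Thm. 7 or 8 of [12], a model determined by $\alpha$ gives $R(T)=O(\log T)$ with ties allowed.*

Both remainders in Thm. 3 are needed.

**Theorem 6.** *In the finite model with $m=3$ and rewards in $\{0,1/2,1\}$, there are populations $\nu_s$, $|s|<1/2$, with the following properties. All have $v=0$, and those with $s\ne0$ are regular. If an algorithm has $R(T)=o(T^a)$ for every $a>0$ on each of them, then $\liminf R(T)/\log T$ is positive at every $\nu_s$ and infinite at $\nu_0$.*

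Lastly, for continuous rewards one might hope to compete with a benchmark that uses the whole observed law. For rewards in $[0,1]$, let $\bar v(Q)=\min_w\sup w\cdot g$, with the supremum over all populations having observed law $Q$. Finitely many scores approximate this benchmark, but no algorithm reaches it at any prescribed rate.

**Theorem 7.** *In the grid model on $[0,1]$, $v(\theta)\to\bar v(Q)$ as the cell width tends to zero. However, for $m=2$, every algorithm and every positive sequence $\epsilon_T\to0$, some population has $R(T)>(\bar v(Q)+\epsilon_T)T$ for infinitely many $T$.*

# 5 Conclusion

Homogeneity and invertibility make the linear term of compliers' regret vanish, but a logarithmic learning cost does not depend on them. Outside a lower-dimensional set of observed moments, an experimenter can match, up to $O(\log T)$, the minimax guarantee of a mixture chosen with those moments known.

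The result has three limitations. The logarithmic remainder concerns expected regret, as in [12]. Its constant is not uniform over instances, and on homogeneous instances it can exceed the constant in [12]. We also make no claim of computational efficiency.

# Proofs of IAB Regret Characterizations

We use the following standard facts about semialgebraic sets [3, Chs. 2 and 9; 8, Chs. 3, 4 and 6].

- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(S2)** A semialgebraic correspondence with nonempty values has a semialgebraic selection.
- **(S3)** The domain of a semialgebraic map can be partitioned into finitely many semialgebraic, embedded analytic submanifolds on each of which the map is analytic.
- **(S4)** If $S\neq\varnothing$ is semialgebraic, then $\dim\bar S=\dim S$ and $\dim(\bar S\setminus S)<\dim S$.

**Lemma 1.** *Thm. 2(a) holds. Moreover, there are closed sets $\mathbb R^d=E_0\supset\dots\supset E_{d+1}=\varnothing$ with the following property. Each $\theta\in E_i\setminus E_{i+1}$ has a neighborhood carrying an analytic map into $\Delta_m$, with constant support, that is minimax at every point of $E_i\cap\Theta$ in the neighborhood.*

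*Proof.* A mixture $w$ is minimax at $\theta$ exactly when the following holds for all $w'\in\Delta_m$ and $t\in\mathbb R$: if $w'\cdot g\le t$ on $\{u\in\mathcal U:Au=\theta\}$, then $w\cdot g\le t$ there. By (S1) and (S2), there is a semialgebraic minimax selection $w^*$ on $\Theta$. Extend it by $e_1$ to $\mathbb R^d$.

Let $E$ be a nonempty semialgebraic set. Split it according to the support of $w^*$ and apply (S3), obtaining pieces $S$. Let $E'$ be the closure of $\bigcup_S(\bar S\setminus S)$. By (S4), $\dim E'<\dim E$.

A point of $E\setminus E'$ lies in one piece $S$ and in the closure of no other, so $E$ coincides with $S$ near it. Compose $w^*|_S$ with a local analytic retraction onto $S$. The result is an analytic map into $\Delta_m$, with constant support, that agrees with $w^*$ on $E$ near the point.

Taking $E=\Theta$ proves Thm. 2(a). Taking $E_0=\mathbb R^d$ and $E_{i+1}=E_i'$, with $\varnothing'=\varnothing$, proves the rest. $\square$

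*Proof of Thm. 1.* In case (i), all the populations in question have the same observed law. In case (ii), realize each $u$ with Bernoulli rewards of means $\mu_{x|\kappa}$, and again $\theta$ determines the observed law. So $w=\mathbb EN(T)/T$ is the same for all of them. By (1), the supremum is at least $T\sup_uw\cdot g(u)\ge v(\theta)T$. $\square$

*Proof of Thm. 2(b,c).* For (b), the set of $u\in\mathcal U$ at which $x$ is not the unique maximizer is compact. Its image under $A$ is closed and misses $\theta$. Hence the constant map $e_x$ has zero loss near $\theta$.

For (c), write $\mu_{x|\kappa}-\mu_{x|\iota}=b_\kappa+e_{\kappa x}$ with $|e_{\kappa x}|\le h/2$. Averaging over types gives $\tilde\mu=P\mu_{\cdot|\iota}+\bar b\mathbf 1+r$, where $\bar b=\sum_\kappa p_\kappa b_\kappa$ and $\|r\|_\infty\le h/2$. Since $P\mathbf 1=\mathbf 1$,

$$|(\beta_x-\beta_{x'})-(\mu_{x|\iota}-\mu_{x'|\iota})|\le h\|P^{-1}\|_\infty.\tag{3}$$

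An arm maximizing $\beta$ therefore has gap at most $h\|P^{-1}\|_\infty$, and has gap zero under the margin condition. That condition is open in $\theta$, so a constant map witnesses regularity. $\square$

# Proofs of Regret Bounds

**Lemma 2.** *Let $w$ be analytic near $\theta$, with values in $\Delta_m$ and constant support. For all large $k$ and all $c$ with $\|c-\theta\|_\infty\le2/k$, the function $s\mapsto w(c+3s/k)$ is given on $[-1,1]^d$ by an admissible series.*

*Proof.* Choose $r,H,\eta>0$ so that $w$ extends holomorphically, with coordinates bounded by $H$, to the polydisc of radius $2r$ about $\theta$, and so that its nonzero coordinates are at least $\eta$ at real points within $r$ of $\theta$. For $k\ge 6/r$, the Taylor series at $c$ converges on the required cube, and Cauchy's estimate gives $|a_{\gamma,z}|\le H(3/(kr))^{|\gamma|}$. If also $6/(kr)\le2^{-d}\eta/H$, this is at most $\rho_\gamma\eta$ for $\gamma\ne0$. Coordinates outside the support vanish identically, and the coordinates of $w$ sum to one. This gives (2). $\square$

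Let $q_x(b)=Q_x(X=x,|Y|\le b)$. Call $b$ *valid* if $q_x(b)\ge1/b$ for all $x$.

**Lemma 3.** *If step 1 ends at a valid $b$, then every $k$-batch satisfies*

$$\mathbb P(k|\hat\theta_i-\theta_i|>t)\le2e^{-2Lt^2}$$

*for all $i$ and $t>0$, conditionally on the past.*

*Proof.* Let $\xi=Y(x)-\mu_x$. Asm. 2 gives $\mathbb E\xi^2\le2\psi$. Since $\mathbb P(|Y(x)|\le b)\ge1/b$, Chebyshev's inequality gives $|\mu_x|\le b+\sqrt{2\psi b}$. Hence $2\mu_x^2/K^2\le4/25$.

For an independent standard normal $G$,

$$\mathbb Ee^{\xi^2/(8\psi)}=\mathbb Ee^{G\xi/(2\sqrt\psi)}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

As $2/K^2\le1/(8\psi)$, we obtain $\mathbb Ee^{Y(x)^2/K^2}\le e^{4/25}\sqrt2\le2$.

Each coordinate of $\hat\theta$ averages independent copies of a variable $V$ with $|V|\le1$ or $|V|\le|Y(x)|$. In both cases $\mathbb Ee^{V^2/K^2}\le2$, so $\mathbb EV^{2n}\le n!K^{2n}$. By symmetrization, convexity, and $(2n)!\ge2^n(n!)^2$,

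$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le\mathbb E\cosh(2\lambda V)\le e^{2\lambda^2K^2}.$$

Chernoff's bound with at least $16K^2k^2L$ samples gives the claim. $\square$

The next lemma shows that the mixture played has exponentially small bias, although its error is much larger.

**Lemma 4.** *Condition on steps 1 and 2 of epoch $j$. Suppose $b$ is valid and $\|c-\theta\|_\infty\le2/k$, and put $s=k(\theta-c)/3$. Then*

$$\|\mathbb EW_j-\Phi(s)\|_1\le de^{-2L}.$$

*Proof.* Let $\bar s_i$ be the mean of a clipped factor for coordinate $i$. The unclipped factor has mean $s_i\in[-2/3,2/3]$, so clipping changes it by at most $(k|\hat\theta_i-\theta_i|-1)_+/3$. By Lemma 3,

$$|\bar s_i-s_i|\le\frac23\int_1^\infty e^{-2Lt^2}dt\le e^{-2L}.$$

Every factor uses its own batch. Thus $\mathbb E[M\mid\gamma]=\bar s^\gamma$, and $\mathbb EW_j=\Phi(\bar s)$. Finally, for $s,s'\in[-1,1]^d$, (2) gives

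$$\|\Phi(s)-\Phi(s')\|_1\le\sum_\gamma\rho_\gamma|\gamma|\,\|s-s'\|_\infty=d\|s-s'\|_\infty.\tag{4}$$

Taking $s'=\bar s$ completes the proof. $\square$

*Proof of Thm. 3.* We may assume $v=v(\theta)<\infty$. Write $L_j=2^j$.

*A good event.* Since $P_{xx}\ge p_\iota>0$, there is a power of two $b_*$ with $q_x(b_*)\ge3/b_*$ for all $x$. Let $G_j$ be the event that every frequency computed in step 1 of epoch $j$ is within $1/b$ of its mean, and every batch in step 2 has $\|\hat\theta-\theta\|_\infty\le1/k$.

Suppose $k_j\ge b_*$. The first condition then forces step 1 to stop at a valid $b\le b_*$. Each loop has at most $j$ levels, so Hoeffding's inequality and Lemma 3 give

$$\mathbb P(G_j^c)\le2(m+d)j\,e^{-2L_j}.\tag{5}$$

On $G_j$ we have $\|c-\theta\|_\infty\le2/k$ at every level visited.

*The chosen series is correct at $\theta$.* We claim that there is $j_0$, depending on the population only through $Q$, such that for $j\ge j_0$, on $G_j$,

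$$\Phi(k(\theta-c)/3)\text{ is minimax at }\theta.\tag{6}$$

If step 2 finds a series serving $\mathbb R^d$, this holds by definition. Otherwise $k=k_j$. Let $i$ be the index with $\theta\in E_i\setminus E_{i+1}$. The box of radius $2/k$ about $c$ contains $\theta$ and lies within $4/k$ of it. For large $j$ it therefore misses the closed set $E_{i+1}$, and the algorithm selects this $i$. By Lemmas 1 and 2, a series serving $E_i$ exists for large $j$, and any such series satisfies (6).

The true $u$ lies in $\mathcal U$ and has $Au=\theta$, so every minimax $w$ has $w\cdot g\le v$. Lemma 4, (5) and (6) now give, for $j\ge j_0$,

$$\mathbb E[W_j\cdot g]\le v+\|g\|_\infty\big(d+2(m+d)j\big)e^{-2L_j}.\tag{7}$$

*Exploration.* Let $H_j$ count the pulls in steps 1–3 of epoch $j$. Both loops grow geometrically and $\mathbb E|\gamma|=d$. So, given steps 1 and 2 with final values $b$ and $k$, the mean of $H_j$ is at most $C_1b^2k^2L_j$, where $C_1$ is a universal multiple of $md(1+\psi)$. In all cases,

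$$\mathbb EH_j\le C_1k_j^4L_j\le C_1\min\{j^4,\omega(j)\}L_j.\tag{8}$$

If $\theta$ is regular, Lemma 2 provides a power of two $k_*$ such that a series serves $\mathbb R^d$ at $(c,k_*)$ whenever $\|c-\theta\|_\infty\le2/k_*$. On $G_j$ we then have $k\le k_*$. Hence, for large $j$,

$$\mathbb EH_j\le C_1\big(b_*^2k_*^2+j^4\mathbb P(G_j^c)\big)L_j.\tag{9}$$

*Summation.* Consider the first $T$ rounds that belong to step 4. They occupy a deterministic number $J$ of epochs, with a deterministic number $t_j\le\lceil e^{L_j}\rceil$ in epoch $j$. In particular, $t_j$ does not depend on $W_j$. The first $T$ actual rounds are contained in these rounds together with the exploration rounds of epochs $1,\dots,J$. Since $g\ge0$,

$$R(T)\le\sum_{j\le J}t_j\,\mathbb E[W_j\cdot g]+\|g\|_\infty\sum_{j\le J}\mathbb EH_j.$$

By (7), the first sum is at most $vT+O(\|g\|_\infty)$, because $\sum_jje^{-L_j}<\infty$ and the epochs before $j_0$ have a fixed number of play rounds.

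If $J\ge2$ then $e^{L_{J-1}}<T$. Thus $\sum_{j\le J}L_j\le4\log T$ for all $T\ge2$. Now (9) and (5) give (a), while (8) and $J\le T$ give (b).

*The almost sure bound.* Given a valid $b$, Lemma 3 shows that a batch has $k\|\hat\theta-\theta\|_\infty>1/j$ with probability at most $2de^{-2L_j/j^2}$. Apply this to the batches of step 2 and to the first batch, if any, of step 3. By Borel–Cantelli, almost surely for all large $j$, the event $G_j$ holds, $\|k(\theta-c)/3\|_\infty\le1/j$, and $\|W_j-a_0\|_1\le1/j$. With (4) and (6), this gives

$$W_j\cdot g\le v+(d+1)\|g\|_\infty/j.$$

By (8) and Borel–Cantelli, $H_j\le3^j$ eventually. Since $2^J\le4\log T$, exploration occupies $o(T)$ of the first $T$ rounds. The sum of the conditional means of the increments of $\mathrm{CRegret}$ is therefore at most $vT+o(T)$. These increments have bounded variance, and the martingale strong law gives (c). $\square$

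*Proof of Cor. 4.* Combine Thms. 1 and 3, noting that $\|g\|_\infty$ is bounded and $C$ depends only on $Q$. The linear map $A$ sends the polytope $\mathcal U$ onto $\Theta$, so the preimage of the exceptional set in Thm. 2(a) is null in $\mathcal U$. $\square$

*Proof of Cor. 5.* The first claim follows from Thm. 2(c) with $h=0$ and Thm. 3(a).

For the second, either hypothesis in [12] implies $\alpha\le\sigma_{\min}^2(P)\delta^2/(16m\psi^2)$ for every nonzero gap $\delta=\max_x\mu_x-\mu_z$. As $\sigma_{\min}(P)\le1$, all such gaps are at least $\delta_0=4\psi\sqrt{m\alpha}$. Add this semialgebraic restriction to $\mathcal U_0$. By (3) and continuity of $\beta$, an arm optimal at $\theta$ has gap below $\delta_0$, hence zero, at all nearby points of $\Theta$. So $\theta$ is regular and $v(\theta)=0$. $\square$

*Proof of Thm. 6.* In $\nu_s$, give mass $1/2$ to each of $\iota$ and $(1,2,1)$. Let $Y(2)=1/2$ and $Y(3)=0$. Let $Y(1)$ be Bernoulli with mean $1/2+s$ for compliers and $1/2-s$ otherwise.

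The observed law allows only these two types. It determines the complier means $(1/2+s,1/2,0)$, the first by subtracting arm 3 from arm 1 as in Ex. 1. So $v=0$, and Thm. 2(b) gives regularity for $s\ne0$. Also $g_3\ge1/4$.

Only $Q_3$ depends on $s$. Let $D(s,t)$ be the Kullback–Leibler divergence between its versions under $\nu_s$ and $\nu_t$. This is finite, and $D(0,t)=D(0,-t)\to0$ as $t\to0$. For any event $F$ determined by $T$ rounds, the change-of-measure inequality [10] gives

$$D(s,t)\,\mathbb E_sN_3(T)\ge\mathbb P_s(F)\log\frac1{\mathbb P_t(F)}-\log2.$$

Let $F_x=\{N_x(T)\ge T/3\}$. If $x$ is suboptimal under $\nu_t$, Markov's inequality gives $\mathbb P_t(F_x)\le T^{-1+o(1)}$.

For $s\ne0$, take $t=-s$ and let $x$ be the best arm under $\nu_s$. Then $\mathbb P_s(F_x)\to1$, which proves the first claim.

For $s=0$ and each large $T$, one of $F_1,F_2$ has probability at least $1/3$. Choose the sign of $t$ to make that arm suboptimal. Then $\liminf R(T)/\log T\ge1/(12D(0,t))$. Let $t\to0$. $\square$

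*Proof of Thm. 7.* Every population with observed law $Q$ is allowed by the grid model, so $v\ge\bar v$. Conversely, let $w$ attain $\bar v(Q)$. For the $n$th grid, take $u_n$ maximizing $w\cdot g(u)$ subject to $Au=\theta$, and form a population by placing its cell masses at the left endpoints. Its gaps are within the cell width of $g(u_n)$, and its observed law is $Q$ rounded to the grid. By weak compactness, these populations have subsequential limits. Each limit has observed law $Q$, and the gaps converge. Hence $\limsup w\cdot g(u_n)\le\bar v(Q)$, proving the first claim.

For the second claim, let $\mathcal S$ be the set of measurable $s:[0,1/4]\to[-1,1]$, which is complete in the $L^1$ metric. Let $\phi_s$ be the density equal to $1$ on $[0,1/2]$, to $1+s(t)$ at $1/2+t$, and to $1-s(t)$ at $3/4+t$. Define $Q^s$ as follows. Under either arm, $X$ is uniform on $\{1,2\}$, and $Y=1/2$ if $X=2$. If $X=1$, then $Y$ has density $1$ under arm 1 and $\phi_s$ under arm 2.

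In a population with this observed law, the subdensity $r$ of $Y(1)$ on the type $(1,1)$ satisfies $0\le r\le\min\{1,\phi_s\}/2$. Every such $r$ occurs: set $Y(2)=1/2$, give $Y(1)$ the subdensities $1/2-r$ on compliers and $\phi_s/2-r$ on the type $(2,1)$, and give the type $(2,2)$ mass $\int r$. Therefore

$$\mathbb E\big[\mathbb I[\chi=\iota](Y(2)-Y(1))\big]=\int(y-\tfrac12)\,r(y)\,dy$$

ranges over $[-1/16,\,a(s)]$, where

$$a(s)=\frac1{16}-\frac12\int_0^{1/4}\Big(t\,s_-(t)+(t+\tfrac14)s_+(t)\Big)dt\ \ge\ \frac1{64}.$$

Let $\tau_T(s)=\mathbb EN_2(T)/T$ under $Q^s$, and let $\tau^*(s)=a(s)/(a(s)+1/16)$. The larger of the regrets per round at the two extreme populations is

$$\max\{(1-\tau_T)a,\ \tau_T/16\}\ \ge\ \bar v(Q^s)+|\tau_T-\tau^*|/64.$$

If the claim fails, every $s$ therefore has $|\tau_T(s)-\tau^*(s)|\le64\epsilon_T$ for all large $T$. Both functions are $L^1$-continuous. By Baire's theorem, the inequality holds on some ball in $\mathcal S$ for all $T\ge T_0$.

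Choose an interval $I$ so short that any change to the ball's center on $I$ stays in the ball. Obtain $s_0$ by setting the center to zero on $I$. Obtain $s_n$ by letting it alternate between $\pm1$ on $2n$ equal parts of $I$. Then $\phi_{s_n}\to\phi_{s_0}$ weak-* in $L^\infty$. Their tensor powers converge in the same sense, because they are uniformly bounded and product functions span a dense subspace of $L^1$.

For fixed $T$, $\tau_T(s)$ is a finite sum of integrals of fixed bounded functions against such tensor powers. Hence $\tau_T(s_n)\to\tau_T(s_0)$. On the other hand,

$$a(s_n)\to a(s_0)-\tfrac14\int_I(2t+\tfrac14)\,dt,$$

so $\tau^*(s_n)\to\tau^*(s_0)-\eta$ for some $\eta>0$. It follows that $\eta\le128\epsilon_T$ for all $T\ge T_0$, a contradiction. $\square$
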